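\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\emax}{\eta_{\max}}

\title{A Multi-Power Law for SGD Beyond Quadratic Losses:\\ Deriving the Learning Rate Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multi-Power Law of \citet{luo} predicts a pretraining loss curve from its learning rate schedule. In this law, the effect of lowering the learning rate at step $k$ is a function of $\eta_k^{-\gamma}S_k$, where $S_k$ is the subsequent learning rate sum and the fitted $\gamma$ lies between $0.5$ and $0.7$. The theorem supporting the law concerns quadratic losses and yields only $\gamma=0$. We prove the law for every $\gamma\in[0,1)$, for discrete-time SGD on losses that grow like $|x|^{2/(1+\gamma)}$ along orthogonal directions. All exponents and amplitudes are explicit, and the error is uniform over schedules and horizons. The one remaining parameter, a time constant, is confined to a fixed interval. The case $\gamma=0$ recovers the original theorem. We also show that no smoother loss can produce the same law, that the interval cannot shrink to a point for any convex loss of the same smoothness when $\gamma>0$, and that our long-horizon error $\emax^{2-\gamma}$ is attained.
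\end{abstract}

\section{Introduction}

Comparing learning rate (LR) schedules by running them is too expensive for large models, so one would like a formula that maps a schedule to its loss curve. \citet{luo} found such a formula empirically. With $S_k(t):=\sum_{j=k}^t\eta_j$ and $S_W$ the LR sum of the warmup, their \emph{Multi-Power Law} (MPL) is
\begin{equation}\label{eq:mpl}
\begin{gathered}
\cL_C(t):=L_0+A\,(S_1(t)+S_W)^{-\alpha}-\LD_C(t),\\
\LD_C(t):=B\sum_{k=1}^t(\eta_{k-1}-\eta_k)\,G_C\big(\eta_k^{-\gamma}S_k(t)\big),\qquad G_C(x):=1-(Cx+1)^{-\beta}.
\end{gathered}
\end{equation}
Their fits on three model sizes give $\gamma=0.52$, $0.65$ and $0.56$.

Their main theorem derives a law of this shape for SGD on a quadratic loss, but without the factor $\eta_k^{-\gamma}$. They single out this factor as the main gap between their theory and their experiments, suggest that it reflects a local landscape that changes with the LR, and leave non-quadratic losses open. Later theory treats sampling noise, batch size schedules and sign-based updates \citep{fsl,wlc,sign}. It still concerns least squares, where the memory of past noise is measured by the LR sum alone.

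We therefore ask: \emph{Is there a loss on which SGD provably follows the MPL with $\gamma>0$ across schedules, and what must such a loss look like?}

\paragraph{Our Contribution: The Law for Every $\gamma\in[0,1)$.}
We replace the square in the quadratic model by the power $p=2/(1+\gamma)$, keeping the algorithm and the noise model unchanged.
\begin{enumerate}
\item We prove \eqref{eq:mpl} for this model, including the factor $\eta_k^{-\gamma}$ and the warmup term (Theorem~\ref{thm:main}). The parameters $L_0,A,B,\alpha,\beta,\gamma$ are exact. The parameter $C$ may vary between summands, within an interval that does not depend on the LR scale or the horizon. Theorem~1 of \citet{luo} is the case $\gamma=0$.
\item We show that these features are forced (Section~\ref{sec:sharp}). If a loss obeys the law with a noise floor of order $\eta$, its gradient cannot be H\"older continuous of any order above $p-1$. For convex losses of that order, a single value of $C$ is impossible when $\gamma>0$. The long-horizon term of our error bound is also sharp.
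\item We determine the loss left after a linear cooldown, whose decay exponent saturates at $1/(2-\gamma)$ instead of the quadratic value $1/2$ (Section~\ref{sec:cool}).
\end{enumerate}

\section{Preliminary}

\paragraph{Learning Rate Schedule.}
A schedule is a sequence of positive numbers $\eta_0,\eta_1,\dots,\eta_T$, with $\emax:=\max_k\eta_k$. For $K\ge1$, we call it \emph{$K$-decaying} if $\eta_j\le K\eta_k$ whenever $j\ge k$. We call it \emph{$K$-regular} if, in addition, $\eta_{k-1}\le K\eta_k$ for all $k\ge1$. Every nonincreasing schedule is $1$-decaying. Cosine schedules and Warmup-Stable-Decay schedules with linear decay are $K$-regular for an absolute constant $K$, even if they decay to zero (omitting the final step of size zero). Step decay by a bounded factor and cyclic schedules with a bounded peak-to-trough ratio are also $K$-regular.

\paragraph{Warmup Phase.}
Before step $1$ we allow $W\ge0$ steps with nondecreasing LRs that end at $\eta_0$ and sum to $S_W$. If $W=0$, then $S_W=0$ and $\eta_0$ is only a reference value.

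\paragraph{The Quadratic Theorem.}
\citet{luo} take $W=0$ and a quadratic loss. In each eigendirection, the eigenvalue $\lambda$ has density proportional to $\lambda^{-\nu}$ on $[0,\Lambda]$. The noise variance $\cE$ and the initial offset $\Delta$ satisfy $\E[\cE\mid\lambda]\propto\lambda^{-\rho}e^{-r\lambda}$ and $\E[\Delta^2\mid\lambda]\propto\lambda^{-\kappa}$. For small $\emax$ and large $S_1$, they prove \eqref{eq:mpl} with $\gamma=0$, $\alpha=2-\nu-\kappa$, $\beta=1-\nu-\rho$, and with $G_C$ replaced by
\begin{equation}\label{eq:Ghat}
\widehat G(x):=1-\E[\cE e^{-2\lambda x}]/\E[\cE].
\end{equation}
Their error is $O(\emax S_1^{-\min\{\alpha+1,\beta\}}+\emax^2)$.

\section{How Does the Exponent $\gamma$ Arise?}

\subsection{Setup}

Fix $\gamma\in[0,1)$ and an orthonormal basis $v_1,\dots,v_d$ of $\R^d$. We study
\begin{equation}\label{eq:loss}
\cL(\theta):=\frac1p\sum_{i=1}^d\big|\lambda_i^{1/2}\,v_i^\top(\theta-\theta_*)\big|^p,\qquad p:=\frac{2}{1+\gamma}\in(1,2].
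\end{equation}
For $\gamma=0$ this is a general convex quadratic. For $\gamma>0$ it is a sum of subquadratic wells along orthogonal directions, a type of model that \citet{ma} proposed after observing subquadratic growth in neural network losses. SGD performs the updates $\theta_k=\theta_{k-1}-\eta_kg_k$ with $g_k\sim\mathcal N(\nabla\cL(\theta_{k-1}),\Sigma)$.

\paragraph{From curvature to scaling law.}
Let $\cE_i:=v_i^\top\Sigma v_i$, and let $\Delta_i$ be the initial value of $v_i^\top(\theta-\theta_*)$. As in \citet{luo}, the problem is drawn at random before training, and every triple $(\lambda_i,\cE_i,\Delta_i)$ has the same law as a fixed triple $(\lambda,\cE,\Delta)$. Define
\[
J:=|\lambda^{1/2}\Delta|^p,\qquad \zeta:=\lambda J^{-\gamma},\qquad \omega:=\lambda(\cE/2)^{-\gamma},
\]
with $\zeta=\omega=\lambda$ when $\gamma=0$. The initial loss of a coordinate is $J/p$, and its initial curvature is $(p-1)\zeta$.

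The following heuristic explains $\omega$. Under a constant LR $\eta$, a coordinate settles at loss about $\eta\cE/(2p)$, where the curvature is $(p-1)\omega\eta^{-\gamma}$. Lowering the LR at step $k$ releases a layer of loss at level $\eta_k$. This layer should drain at the curvature of that level, which gives the argument $\eta_k^{-\gamma}S_k(t)$.

\begin{assumption}\label{asp}
There are constants $\Lambda,D,\alpha,\beta,\beta',c_1,c_2,c_3>0$ such that $\omega,\zeta\in(0,\Lambda]$ almost surely and, for $0<u\le\Lambda$:
\begin{itemize}
\item $c_1u^\beta\le\E[\cE\one{\omega\le u}]\le c_2u^\beta$;
\item $\E[J\one{\zeta\le u}]=Du^\alpha$;
\item the measure $\E[\cE\one{\zeta\in\,\cdot\,}]$ has a density bounded by $c_3u^{\beta'-1}$.
\end{itemize}
\end{assumption}

For $\gamma=0$, the assumption of \citet{luo} implies this one, with their $\alpha,\beta$ and with $\beta'=\beta$. For general $\gamma$, let $\lambda$ have density proportional to $\lambda^{-\nu}$ on $(0,1]$, and let $\cE=2\lambda^{-\rho}$ and $\Delta^2=\lambda^{-\kappa}$. Then Assumption~\ref{asp} holds with
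\[
\alpha=\frac{(1+\gamma)(1-\nu)+1-\kappa}{1+\gamma\kappa},\qquad
\beta=\frac{1-\nu-\rho}{1+\gamma\rho},\qquad
\beta'=\frac{(1+\gamma)(1-\nu-\rho)}{1+\gamma\kappa},
\]
provided all numerators and denominators are positive. Every pair $\alpha,\beta>0$ arises from suitable real $\kappa,\rho$.

\subsection{Main Theorem}

Let $\phi(u):=(1-p\gamma u)_+^{1/\gamma}$, read as $e^{-2u}$ when $\gamma=0$. Our estimate of the expected loss is
\begin{gather*}
\widehat\cL(t):=L_0+A\,(S_1(t)+S_W)^{-\alpha}-B\sum_{k=1}^t(\eta_{k-1}-\eta_k)\,\widehat G_{k,t},\\
B:=\frac{(1+\gamma)d}{4}\,\E[\cE],\qquad L_0:=B\eta_0,\qquad A:=\frac{dD\alpha}{p}\int_0^\infty u^{\alpha-1}\phi(u)\dd u .
\end{gather*}
The weights $\widehat G_{k,t}\in[0,1]$ are defined in \eqref{eq:weights}. They depend on the schedule only through $\eta_{k-1},\dots,\eta_t$. The next theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
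Let $\gamma\in[0,1)$ and let Assumption~\ref{asp} hold. There are $\eta_*,S_*>0$ such that the following hold whenever $\emax\le\eta_*$ and $S_1=S_1(t)\ge S_*$.
\begin{enumerate}[(a)]
\item For every schedule,
\[
\big|\E[\cL(\theta_t)]-\widehat\cL(t)\big|=O\big(\emax S_1^{-\min\{\alpha+1,\beta\}}+\emax^{2-\gamma}+\varepsilon_\gamma\big),
\]
where $\varepsilon_\gamma:=\emax\log(1/\emax)\,S_1^{-\beta'}$ for $\gamma>0$, and $\varepsilon_0:=e^{-\Lambda S_1}$.
\item For every $K\ge1$ there are $0<C_-\le C_+<\infty$ such that, for every $K$-regular schedule and all $1\le k\le t$,
\[
\widehat G_{k,t}=1-\big(C_{k,t}\,\eta_k^{-\gamma}S_k(t)+1\big)^{-\beta}\quad\text{for some } C_{k,t}\in[C_-,C_+].
\]
For every $K$-decaying schedule, the same holds with $\eta_{k-1}^{-\gamma}$ in place of $\eta_k^{-\gamma}$.
\item If $\gamma=0$, then (a) also holds, for every schedule, with $\widehat G_{k,t}$ replaced by $\widehat G(S_k(t))$ from \eqref{eq:Ghat}.
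\end{enumerate}
The constants depend only on $\gamma$ and the law of $(\lambda,\cE,\Delta)$, except that the error is proportional to $d$ and $C_\pm$ also depend on $K$.
\end{theorem}

Part (c) contains the theorem of \citet{luo}. An exponential term like $\varepsilon_0$ occurs in their proof too, where it is absorbed by taking $S_1$ large.

For a nonincreasing $K$-regular schedule, parts (a) and (b) give
\begin{equation}\label{eq:sandwich}
\cL_{C_+}(t)-\text{error}\;\le\;\E[\cL(\theta_t)]\;\le\;\cL_{C_-}(t)+\text{error}.
\end{equation}
Thus the loss curve lies between two instances of the empirical law \eqref{eq:mpl} that share every parameter except $C$. The loss reduction is on the scale $\emax$, while the error at long horizons is $O(\emax^{2-\gamma})$.

The theorem also justifies, in this model, three simplifications made in the empirical derivation of the MPL. The exponent $\beta$ is the same at all LR scales, the weight of an LR decrease does not depend on the earlier schedule, and the warmup matters only through $S_W$. It suggests one correction: if the LR falls by a very large factor in a single step, the relevant LR is the one before the drop.

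\section{Can the Theorem Be Sharpened?}\label{sec:sharp}

For $\gamma>0$, the loss \eqref{eq:loss} has unbounded curvature, and \eqref{eq:sandwich} involves two values of $C$. We show that neither is an artifact of our model or proof.

Consider SGD with the same noise model on \emph{any} differentiable loss $\cL\ge0$ on $\R^d$. The loss, $\Sigma$ and the initial point may be random, with $\E[\operatorname{tr}\Sigma]<\infty$. Call the loss \emph{$\sigma$-smooth}, for $\sigma\in(0,1]$, if $\|\nabla\cL(\theta)-\nabla\cL(\theta')\|\le H\|\theta-\theta'\|^\sigma$ with a deterministic $H$.

Given positive constants $B,\beta,C_-,C_+$, we say that the loss \emph{obeys the MPL with exponent $\gamma$} if there are $t_0(\eta)$ and $L_0(\eta)=O(\eta)$ such that, as $\eta\to0$,
\begin{equation}\label{eq:obey}
L_0(\eta)-\LD_{C_+}(t)-o(\eta)\le\E[\cL(\theta_t)]\le L_0(\eta)-\LD_{C_-}(t)+o(\eta).
\end{equation}
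This is required uniformly over $t\ge t_0$ and over nonincreasing schedules with values in $[\eta/2,\eta]$ and $\eta_0=\dots=\eta_{t_0}=\eta$. By Theorem~\ref{thm:main}, the loss \eqref{eq:loss} has this property. It is convex, and it is $(p-1)$-smooth when $\lambda$ is bounded.

\begin{theorem}\label{thm:necessary}
Suppose that a $\sigma$-smooth loss obeys the MPL with exponent $\gamma\in(0,1)$. Then
\[
\sigma\le\frac{1-\gamma}{1+\gamma}=p-1 .
\]
If the loss is convex and $\sigma=p-1$, then moreover
\[
\frac{C_+}{C_-}\ge\frac{2}{1+(2/3)^\gamma}>1 .
\]
\end{theorem}

In particular, no loss with a Lipschitz gradient, convex or not, satisfies \eqref{eq:obey} with $\gamma>0$. This makes precise the suggestion of \citet{luo} that $\gamma$ comes from a landscape that changes with the LR: smaller LRs must give access to unboundedly large curvature.

The error term that survives at long horizons is also of the right order.

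\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, there is $c>0$ such that every constant schedule $\eta_k\equiv\eta\le\eta_*$ with $W=0$ satisfies $\limsup_{t\to\infty}\big(\E[\cL(\theta_t)]-\widehat\cL(t)\big)\ge c\,\eta^{2-\gamma}$.
\end{proposition}

Both results are proved in Appendix~\ref{app:sharp}.

\section{The Exponent $\gamma$ Changes the Effect of a Cooldown}\label{sec:cool}

Since $\eta_k^{-\gamma}$ varies within a run, it affects rates as well as time scales.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose $\beta\ne1/(2-\gamma)$. Hold the LR at a small value $\eta$ for $t_0$ steps, with $t_0$ large enough depending on $\eta$. Then use $\eta_{t_0+j}=\eta\,(1-\frac{j}{n+1})$ for $1\le j\le n$. If $N:=\eta^{1-\gamma}n$ lies in $[1,\eta^{\gamma-1}]$, then
\[
\E[\cL(\theta_{t_0+n})]\asymp\eta\,N^{-\iota},\qquad \iota:=\min\Big\{\beta,\frac1{2-\gamma}\Big\}.
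\]
\end{corollary}

\begin{proof}
The schedule is $2$-regular. For large $t_0$ and $t=t_0+n$, Theorem~\ref{thm:main}(a) gives
\[
\E[\cL(\theta_t)]=B\eta_t+B\sum_k(\eta_{k-1}-\eta_k)(1-\widehat G_{k,t})+O(\eta^{2-\gamma}).
\]
For $k=t+1-m$ with $1\le m\le n$, we have $\eta_k^{-\gamma}S_k(t)\asymp N(m/n)^{2-\gamma}$. By part (b), the first two terms together are comparable to
\[
\frac\eta n\sum_{m=0}^n\big(1+N(m/n)^{2-\gamma}\big)^{-\beta}.
\]
This lies between $\eta I$ and $\eta(I+1/n)$, where $I:=\int_0^1(1+Nu^{2-\gamma})^{-\beta}\dd u\asymp N^{-\iota}$. Since $\iota<1$ and $N\le\eta^{\gamma-1}$, we have $1/n\le\eta^{1-\gamma}=o(N^{-\iota})$.
\end{proof}

A cooldown therefore needs of order $\eta^{\gamma-1}$ steps to remove a fixed fraction of the noise floor, compared with $\eta^{-1}$ steps on a quadratic.

\section{Related Work}

\paragraph{Loss Curve Prediction.}
\citet{tissue} and \citet{luo} introduced empirical laws that take a whole schedule as input. \citet{schaipp} and \citet{bu} predict loss curves from last-iterate bounds in convex optimization. Those bounds allow non-quadratic losses, but they are one-sided.

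\paragraph{Theory of Schedule-Aware Scaling Laws.}
\citet{fsl} derive functional scaling laws for kernel regression, which \citet{opt} use to optimize schedules and \citet{sign} extend to SignSGD. \citet{bordelon} and \citet{colomban} analyze schedules in related least-squares models. \citet{wlc} work with an exact Volterra equation and characterize power laws by cumulative weighted spectral mass; Assumption~\ref{asp} is phrased in the same way. These works model sampling noise, which we do not, but their losses are quadratic. To our knowledge, no earlier theorem produces the factor $\eta_k^{-\gamma}$.

\paragraph{SGD Beyond Quadratic Losses.}
\citet{ma} use subquadratic growth to explain the edge of stability \citep{cohen} for deterministic gradient descent. For constant-step SGD at flat minima, \citet{chen} and \citet{zhang} study non-Gaussian stationary limits, using the same kind of rescaling as we do. \citet{wen} analyze LR decay in river valley landscapes, and \citet{liu} develop the view of the LR as a temperature in that setting. \citet{lwx} study Langevin discretizations with H\"older drift.

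Our proof keeps the idea of telescoping over auxiliary processes from \citet{luo}, and measures discretization error through backward expectations in the manner of \citet{talay}. Since the moment equations no longer close, we control the resulting terms by comparison arguments.

\section{Conclusions}

Subquadratic growth of order $2/(1+\gamma)$ yields the Multi-Power Law with exponent $\gamma$, and no smoother loss does so in the sense of \eqref{eq:obey}. The law determines the loss curve up to a bounded factor in its time constant, and some such factor is unavoidable.

Theorem~\ref{thm:main} assumes a separable loss, additive Gaussian noise and plain SGD. The fitted values of $\gamma$ correspond to $p$ between $1.2$ and $1.33$. Those fits come from AdamW runs, so we do not claim that they measure the growth of language model losses. Coupled directions and adaptive optimizers remain open.

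\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze one coordinate under an arbitrary schedule, without Assumption~\ref{asp}. We then average over $(\lambda,\cE,\Delta)$. We often use $2-p=p\gamma$ and $2p-2=p(1-\gamma)$.

\subsection{General Theorem for a Single Coordinate}\label{app:one}

Let $V(x):=|x|^p/p$. Fix $h\in(0,1/2]$ and temperatures $\tau_0,\dots,\tau_t\in(0,1]$, and put
\[
h_k:=h\tau_k,\qquad q_k:=h_k\tau_k,\qquad s_k:=\sum_{j=k}^th_j,\qquad Q_k:=\sum_{j=k}^tq_j\le s_k,
\]
with $s_{t+1}=Q_{t+1}=0$. After rescaling, each coordinate of SGD takes the form
\begin{equation}\label{eq:chain}
x_k=x_{k-1}-h_kV'(x_{k-1})+\xi_k,\qquad \xi_k\sim\mathcal N(0,2q_k)\text{ independent}.
\end{equation}
In this subsection, $\lesssim$ hides constants that depend only on $p$ and on the parameters $m,n,K$ where these appear.

\paragraph{A monotone chain.}
When $p<2$, a gradient step overshoots near the origin. We therefore also consider the step that stops there:
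\[
\psi_a(x):=\operatorname{sign}(x)\big(|x|-a|x|^{p-1}\big)_+,\qquad y_k:=\psi_{h_k}(y_{k-1})+\xi_k,\qquad y_0:=x_0 .
\]
For $0\le a\le1/2$, the map $\psi_a$ is odd, nondecreasing and $1$-Lipschitz. Let $r_a:=a^{1/(2-p)}\le a$, with $r_a:=0$ if $p=2$. Then $\psi_a(x)=x-aV'(x)$ for $|x|\ge r_a$. On $[-r_a,r_a]$, it vanishes and differs from $x-aV'(x)$ by at most $r_a$. Since $a x^{p-2}\le1$ for $x>r_a$, we have
\begin{equation}\label{eq:psi}
0\le\psi_a'\le e^{-aV''}\ \text{ a.e.},\qquad\text{and}\qquad \psi_a'(x)\gtrsim1,\quad|\psi_a''(x)|\lesssim1/x\quad\text{for }x>r_a .
\end{equation}

\paragraph{The response function.}
Let $\pi_\tau$ be the probability density proportional to $e^{-V/\tau}$, and write $\pi_\tau(f):=\int f\pi_\tau$. It is the law of $\tau^{1/p}X$ for $X\sim\pi_1$. Integration by parts gives $\pi_\tau(xV')=\tau$, so $\pi_\tau(V)=\tau/p$. Define
\begin{equation}\label{eq:R}
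u_k(x):=\E[V(y_t)\mid y_k=x],\qquad R_k(\tau):=p\,\frac{\mathrm d}{\mathrm d\tau}\pi_\tau(u_{k-1})=\frac1\tau\,\pi_\tau(xu_{k-1}').
\end{equation}
Let $\Phi_s$ be the gradient flow of $V$. Solving $\dot x=-V'(x)$ gives $V(\Phi_sx)=V(x)\,\phi(s|x|^{p-2})$.

\begin{theorem}\label{thm:one}
For every $n\ge1$,
\[
\Big|\E[V(x_t)]-V(\Phi_{s_1}x_0)-\frac{\tau_0}p+\frac1p\sum_{k=1}^t\int_{\tau_k}^{\tau_{k-1}}\big(1-R_k(\tau)\big)\dd\tau\Big|\lesssim h+(1+s_1)^{-n}+\cI .
\]
Here $\cI:=hx_0^2e^{-s_1}$ if $p=2$. If $p<2$, we assume $x_0\ne0$, put $z:=(2-p)s_1|x_0|^{p-2}$, and define
\[
\cI:=\one{z\le8}\Big(h|x_0|^{2p-2}+\min\Big\{1+|x_0|^p,\ \frac{1+h^2|x_0|^{3p-4}}{|1-z|}\Big\}\Big).
\]
\end{theorem}

The number $z$ is the ratio of $s_1$ to the time at which the gradient flow reaches the origin. We need six lemmas. The first shows that stopping at the origin has little effect.

\begin{lemma}\label{lm:couple}
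For all $k$, $|x_k-y_k|\le3r_h\le3h$.
\end{lemma}

\begin{proof}
Let $r:=r_h$ and $\delta_k:=x_k-y_k$. By symmetry, consider a step with $\delta_{k-1}\ge0$. The properties of $\psi_{h_k}$ give $-r\le\delta_k\le\delta_{k-1}+r$.

If $\delta_{k-1}\ge2r$, then $[y_{k-1},x_{k-1}]$ contains a point $w$ with $|w|\ge r$. Both $V'$ and $y\mapsto y-\psi_{h_k}(y)$ are nondecreasing, so
\[
h_kV'(x_{k-1})\ge h_kV'(w)=w-\psi_{h_k}(w)\ge y_{k-1}-\psi_{h_k}(y_{k-1}).
\]
Hence $\delta_k\le\delta_{k-1}$ in this case. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lm:moment}
For $\epsilon\in(0,1]$, let $b_k:=\Phi_{(1-\epsilon)(h_1+\dots+h_k)}(|y_0|)$. Then for all $m\ge1$ and all $k$,
\[
\big\|(|y_k|-b_k)_+\big\|_{L^m}\lesssim\epsilon^{-1/p}.
\]
In particular, $\|y_k\|_{L^m}\lesssim1+|y_0|$.
\end{lemma}

\begin{proof}
First let $y_0=0$ and $\epsilon=1$. We have $\E[\cosh y_k\mid y_{k-1}=y]=e^{q_k}\cosh\psi_{h_k}(y)$. If $|y|^{p-1}\ge4$, then $|\psi_{h_k}(y)|\le|y|-4h_k$. Since $\tanh\ge1/2$ on $[1,\infty)$, the conditional expectation is then at most $e^{-h_k}\cosh y$. For the remaining $y$, which form a bounded set, it is at most $e^{h_k}\cosh y$. Thus
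\[
\E[\cosh y_k]\le e^{-h_k}\E[\cosh y_{k-1}]+c\,(1-e^{-h_k})
\]
for some $c=c(p)$, and $\E[\cosh y_k]\lesssim1$.

Next define $\tilde y_0:=0$ and $\tilde y_k:=\psi_{\epsilon h_k}(\tilde y_{k-1})+\xi_k$. Then $\epsilon^{1/p}\tilde y_k$ is the chain just treated, with $h$ replaced by $\epsilon^{2/p}h$. Hence $\|\tilde y_k\|_{L^m}\lesssim\epsilon^{-1/p}$.

For general $y_0$, we have $b_k\ge b_{k-1}-(1-\epsilon)h_kV'(b_{k-1})$. Also $V'(b+w)\ge(1-\epsilon)V'(b)+\epsilon V'(w)$ for $b,w\ge0$. Together these give
\[
\psi_{h_k}(b_{k-1}+w)\le b_k+\psi_{\epsilon h_k}(w)\qquad(w\ge0).
\]
So $w_k:=(y_k-b_k)_+$ satisfies $w_0=0$ and $w_k\le(\psi_{\epsilon h_k}(w_{k-1})+\xi_k)_+$. The right side is nondecreasing in $w_{k-1}$, and $|\psi_{\epsilon h_k}(|\tilde y_{k-1}|)+\xi_k|$ has the law of $|\tilde y_k|$. By induction, $w_k$ is stochastically dominated by $|\tilde y_k|$. The same argument applies to $-y_k$.
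\end{proof}

Let $P_vf(x):=\E[f(x+\sqrt{2v}Z)]$ with $Z\sim\mathcal N(0,1)$, so that $\partial_vP_vf=(P_vf)''$. The functions $u_k$ are even and satisfy
\begin{equation}\label{eq:back}
u_t=V,\qquad u_{k-1}=(P_{q_k}u_k)\circ\psi_{h_k},\qquad u_{k-1}'=\psi_{h_k}'\cdot(P_{q_k}u_k')\circ\psi_{h_k}.
\end{equation}
They are $C^1$, because the last factor vanishes at the kinks of $\psi_{h_k}$. The next lemma replaces the explicit formulas of the quadratic case.

\begin{lemma}\label{lm:deriv}
For $0\le k\le t$, $x>0$ and $n\ge1$:
\begin{enumerate}[(i)]
\item $0\le u_k'(x)\le P_{Q_{k+1}}V'(x)\le V'(x)$;
\item $u_k'(x)\le aV'(x)+(1-a)2^{p-2}x$, where $a:=e^{-V''(2)s_{k+1}}$;
\item $u_k'(x)\lesssim(1+x)^{n+1}(1+s_{k+1})^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two facts about odd functions $f$. First, $P_v$ preserves their order on $(0,\infty)$. Indeed, if $\varphi$ is the density of $\mathcal N(0,2v)$, then
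\[
P_vf(x)=\int_0^\infty\big(\varphi(x-y)-\varphi(x+y)\big)f(y)\dd y,
\]
and the kernel is nonnegative for $x>0$.

Second, if $f$ is concave on $[0,\infty)$, then $P_vf\le f$ there. It suffices to check that $f(x+w)+f(x-w)\le2f(x)$ for $x,w\ge0$. For $w\le x$ this is concavity. For $w>x$, the left side equals $f(w+x)-f(w-x)\le f(2x)\le2f(x)$.

Claim (i) now follows from \eqref{eq:back} by backward induction, since $P_QV'$ is increasing, $0\le\psi_{h_k}(x)\le x$, and $0\le\psi_{h_k}'\le1$.

For (ii), let $f_a(x):=aV'(x)+(1-a)2^{p-2}x$ for $a\in[0,1]$. This function is odd, increasing, and concave on $[0,\infty)$. So $u_k'\le f_a$ implies $u_{k-1}'\le\psi_{h_k}'f_a$ on $(0,\infty)$. Put $b:=e^{-V''(2)h_k}$. For $x\le2$ we have $\psi_{h_k}'(x)\le b$, and for $x\ge2$ we have $V'(x)\le f_b(x)$. In both cases $\psi_{h_k}'V'\le f_b$. Therefore
\[
\psi_{h_k}'f_a\le af_b+(1-a)2^{p-2}x=f_{ab},
\]
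and (ii) follows by induction from $u_t'=f_1$.

For (iii), the case $k=t$ is immediate. For $k<t$, iterating \eqref{eq:back} and using \eqref{eq:psi} gives
\[
u_k'(x)\le\E\Big[|y_t|^{p-1}\exp\Big(-(p-1)\sum_{j>k}h_j|y_{j-1}|^{p-2}\Big)\,\Big|\,y_k=x\Big].
\]
By $e^{-w}\lesssim w^{-n}$ and Jensen's inequality, the exponential is at most a constant times
\[
s_{k+1}^{-n}\sum_{j>k}\frac{h_j}{s_{k+1}}|y_{j-1}|^{n(2-p)}.
\]
Cauchy--Schwarz and Lemma~\ref{lm:moment} give $u_k'(x)\lesssim(1+x)^{n+1}s_{k+1}^{-n}$. When $s_{k+1}\le1$, use (i) instead.
\end{proof}

The density $\pi_{\tau_k}$ is not invariant under step $k$. We show that the resulting errors sum to $O(h)$ for every schedule and horizon.

\begin{lemma}\label{lm:invariance}
We have $\sum_{k=1}^t|\pi_{\tau_k}(u_{k-1})-\pi_{\tau_k}(u_k)|\lesssim h$.
\end{lemma}

\begin{proof}
Fix $k$. Write $\tau=\tau_k$, $q=q_k$, $\pi=\pi_\tau$, and $w_v:=P_vu_k'$ for $0<v\le q$. By scaling, $\sup P_QV''\lesssim Q^{(p-2)/2}$. With $Q=Q_{k+1}+v$, Lemma~\ref{lm:deriv}(i) and (iii) therefore give, for $x>0$,
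\[
0\le w_v(x)\lesssim\min\big\{xQ^{(p-2)/2},\ (1+x)^{n+1}(1+Q)^{-n}\big\}.
\]
Take the geometric mean with weight $\vartheta:=(3-p)/2\in(0,1)$ on the first bound, and choose $n=n(p)$ large. We obtain
\begin{equation}\label{eq:w}
0\le w_v(x)\lesssim M(Q_{k+1}+v)\,x^\vartheta(1+x)^{n+1},\qquad M(Q):=Q^{-1/2}(1+Q)^{-1}.
\end{equation}

Let $f:=V'\pi=-\tau\pi'$ and $F(a,v):=\int_\R f(x)\,w_v(\psi_a(x))\dd x$. The heat equation and an integration by parts give
\[
\pi(P_qu_k)-\pi(u_k)=\frac1\tau\int_0^qF(0,v)\dd v.
\]
Differentiating $(P_qu_k)\circ\psi_a$ in $a$, and using $w_q(0)=0$, gives
\[
\pi(u_{k-1})-\pi(P_qu_k)=-\int_0^{h_k}F(a,q)\dd a.
\]
Since $q/\tau=h_k$, the leading terms cancel:
\begin{equation}\label{eq:local}
\pi(u_{k-1})-\pi(u_k)=\frac1\tau\int_0^q\big(F(0,v)-F(0,q)\big)\dd v-\int_0^{h_k}\big(F(a,q)-F(0,q)\big)\dd a .
\end{equation}

Further integrations by parts give
\[
\partial_vF(0,v)=2\int_0^\infty f''w_v\dd x,\qquad
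\partial_aF(a,q)=2\int_{r_a}^\infty\Big(\frac{fV'}{\psi_a'}\Big)'\,w_q\circ\psi_a\dd x .
\]
The boundary terms vanish because $f(0)=0$, $f'(x)w_v(x)=O(x^{p-1})$ as $x\downarrow0$, and $w_q(\psi_a(r_a))=0$. Put $g(x):=x^{p-3}(1+x^p/\tau)^2\pi(x)$. Direct differentiation and \eqref{eq:psi} give $|f''|\lesssim g$ and $|(fV'/\psi_a')'|\lesssim\tau g$ on the respective domains. Since $p-3+\vartheta>-1$, the substitution $x=\tau^{1/p}x'$ yields
\[
\int_0^\infty g(x)\,x^\vartheta(1+x)^{n+1}\dd x\lesssim\tau^{(p-3+\vartheta)/p}\le\frac1\tau .
\]
By \eqref{eq:w} and $0\le\psi_a(x)\le x$, we conclude that
\[
|\partial_vF(0,v)|\lesssim M(Q_{k+1}+v)/\tau,\qquad|\partial_aF(a,q)|\lesssim M(Q_k).
\]
Insert these bounds in \eqref{eq:local}. Since $q/\tau^2=h$, $h_k^2=hq$, and $M$ is decreasing,
\[
|\pi(u_{k-1})-\pi(u_k)|\lesssim\frac q{\tau^2}\int_{Q_{k+1}}^{Q_k}M+h_k^2M(Q_k)\le2h\int_{Q_{k+1}}^{Q_k}M .
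\]
Summing over $k$ proves the lemma, because $\int_0^\infty M<\infty$.
\end{proof}

The next lemma shows that the response decays on the time scale $s_k\asymp1$, however far the temperature is lowered afterwards.

\begin{lemma}\label{lm:response}
For all $\tau\in(0,1]$ and $n\ge1$, we have $0\le R_k(\tau)\le1$ and $R_k(\tau)\lesssim\tau^{1/p-1}(1+s_k)^{-n}$. If $\tau\in[1/K,1]$, then
\[
\min\{s_k,1\}\lesssim1-R_k(\tau)\lesssim s_k .
\]
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:R} and Lemma~\ref{lm:deriv}(i) and (iii). If $p=2$, then $R_k=\prod_{j=k}^t(1-h_j)^2\in[1-2s_k,e^{-2s_k}]$, which gives the last claim.

Let $p<2$ and $f(x):=x\pi_\tau(x)/\tau$, so that $1-R_k(\tau)=2\int_0^\infty f\,(V'-u_{k-1}')$. The integrand is nonnegative. On $(0,1]$, Lemma~\ref{lm:deriv}(ii) gives
\[
V'-u_{k-1}'\ge\big(1-e^{-V''(2)s_k}\big)(1-2^{p-2})\,V'.
\]
This proves the lower bound.

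For the upper bound, it suffices by telescoping to show that $\int_0^\infty f\,(u_j'-u_{j-1}')\lesssim h_j$ for $k\le j\le t$. By Lemma~\ref{lm:deriv} and its proof, $0\le P_vu_j'\le V'$ on $(0,\infty)$. Put $w:=P_{q_j}u_j'$. Since $f\in C^2(\R)$, the heat equation gives
\[
\Big|\int_\R f\,(u_j'-w)\Big|\le q_j\int_\R|f''V'|\lesssim h_j .
\]
Let $\chi:(0,\infty)\to(r_{h_j},\infty)$ be the inverse of $\psi_{h_j}$. By \eqref{eq:back} and a change of variables,
\[
\int_0^\infty f\,(w-u_{j-1}')=\int_0^\infty\big(f(y)-f(\chi(y))\big)\,w(y)\dd y .
\]
From $\chi(y)-y=h_j\chi(y)^{p-1}$ we get $y\le\chi(y)\le2y+1$. Hence
\[
f(y)-f(\chi(y))\le f(y)\,\frac{V(\chi(y))-V(y)}\tau\le Kh_j\,(2y+1)^{2p-2}f(y).
\]
Since $0\le w\le V'$, the last integral is at most a constant times $h_j$.
\end{proof}

The last lemma separates the initial point from the noise.

\begin{lemma}\label{lm:init}
For every $n\ge1$, $|u_0(x_0)-V(\Phi_{s_1}x_0)-\pi_{\tau_0}(u_0)|\lesssim(1+s_1)^{-n}+\cI$.
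\end{lemma}

\begin{proof}
Write $s=s_1$. If $p=2$, the expression inside the absolute value is $\frac12(R_1-e^{-2s})x_0^2-\frac12R_1\tau_0$. Since $e^{-2s-2hs}\le R_1\le e^{-2s}$, its size is at most $(1+hx_0^2)e^{-s}$.

Let $p<2$ and, by symmetry, $x_0>0$. Lemma~\ref{lm:moment} gives $\pi_{\tau_0}(u_0)\lesssim1$. It also bounds the whole expression by a constant times $1+x_0^p$, which is the first entry of the minimum in $\cI$ and covers $z=1$. Note that $\Phi_sx_0=0$ when $z\ge1$.

\emph{Case $z>8$.} If $s\le4$, Lemma~\ref{lm:moment} with $\epsilon=1/2$ gives $u_0(x_0)\lesssim1$, which suffices. Otherwise, choose $j$ with $h_1+\dots+h_j\in[s/4,s/2]$. By Lemma~\ref{lm:moment} with $\epsilon=1/2$, each moment of $y_j$ is bounded, whether $y_0=x_0$ or $y_0\sim\pi_{\tau_0}$. Lemma~\ref{lm:deriv}(iii) gives
\[
|u_j(y)-u_j(0)|\lesssim(1+|y|)^{n+2}(1+s)^{-n}.
\]
So both $u_0(x_0)$ and $\pi_{\tau_0}(u_0)$ equal $u_j(0)+O((1+s)^{-n})$.

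\emph{Case $1<z\le8$.} Lemma~\ref{lm:moment} with $\epsilon=1-1/z$ gives $u_0(x_0)\lesssim1/(z-1)$.

\emph{Case $z<1$.} Let $\bar y_k:=\Phi_{h_1+\dots+h_k}x_0>0$, $\delta_k:=y_k-\bar y_k$, and $e_k:=\bar y_k-\psi_{h_k}(\bar y_{k-1})$. The speed of the flow is decreasing, so $0\le e_k\le h_k(V'(\bar y_{k-1})-V'(\bar y_k))$. Hence $\sum_ke_k\le hx_0^{p-1}$. We have
\begin{equation}\label{eq:delta}
\delta_k=\psi_{h_k}(\bar y_{k-1}+\delta_{k-1})-\psi_{h_k}(\bar y_{k-1})-e_k+\xi_k .
\end{equation}
Thus $\|\delta_k\|_{L^2}^2\le(\|\delta_{k-1}\|_{L^2}+e_k)^2+2q_k$. By induction, $\|\delta_k\|_{L^2}\le(2\sum_{j\le k}q_j)^{1/2}+\sum_{j\le k}e_j$, and so
\[
\E[\delta_k^2]\le U:=4s+2h^2x_0^{2p-2}.
\]
We claim that
\begin{equation}\label{eq:claim}
|u_0(x_0)-V(\bar y_t)|\lesssim1+\bar y_t^{\,p-2}U+hx_0^{2p-2}.
\end{equation}
If $\bar y_t<2$, this follows from $V(y_t)\lesssim1+\delta_t^2$. Suppose $\bar y_t\ge2$. For $b\ge2$ and all $\delta\in\R$,
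\begin{align*}
|\psi_{h_k}(b+\delta)-\psi_{h_k}(b)-\psi_{h_k}'(b)\delta|&\lesssim h_kb^{p-3}\delta^2,\\
|V(b+\delta)-V(b)-V'(b)\delta|&\lesssim b^{p-2}\delta^2 .
\end{align*}
For $|\delta|\le b/2$ these follow from Taylor's theorem. For $|\delta|>b/2$, subtract the identity map from $\psi_{h_k}$, use $|\psi_a(x)-x|\le a|x|^{p-1}$, and bound each term separately.

The first inequality, \eqref{eq:delta} and $0\le\psi_{h_k}'\le1$ give
\[
|\E[\delta_t]|\lesssim U\sum_kh_k\bar y_{k-1}^{\,p-3}+hx_0^{p-1}.
\]
The sum is at most $\int_0^s(\Phi_vx_0)^{p-3}\dd v=\int_{\bar y_t}^{x_0}x^{-2}\dd x\le1/\bar y_t$. The second inequality, with $b=\bar y_t$, now gives \eqref{eq:claim}.

Finally, $\bar y_t^{\,p-2}=x_0^{p-2}/(1-z)$ and $sx_0^{p-2}\lesssim1$, so the right side of \eqref{eq:claim} is $\lesssim\cI$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:one}]
If $p=2$, then $x_t=y_t$. If $p<2$, Lemma~\ref{lm:couple} and Lemma~\ref{lm:moment} with $\epsilon=1/2$ give
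\[
|\E[V(x_t)]-u_0(x_0)|\le3h\,\E[(|y_t|+3)^{p-1}]\lesssim h+h|x_0|^{p-1}\one{z\le2}\lesssim h+\cI .
\]
Lemma~\ref{lm:init} replaces $u_0(x_0)$ by $V(\Phi_{s_1}x_0)+\pi_{\tau_0}(u_0)$. We telescope the last term:
\[
\pi_{\tau_0}(u_0)=\pi_{\tau_t}(V)+\sum_{k=1}^t\big(\pi_{\tau_{k-1}}(u_{k-1})-\pi_{\tau_k}(u_{k-1})\big)+\sum_{k=1}^t\big(\pi_{\tau_k}(u_{k-1})-\pi_{\tau_k}(u_k)\big).
\]
By \eqref{eq:R}, the first sum is $\frac1p\sum_k\int_{\tau_k}^{\tau_{k-1}}R_k$. The second sum is $O(h)$ by Lemma~\ref{lm:invariance}. Since $p\,\pi_{\tau_t}(V)=\tau_t=\tau_0-\sum_k(\tau_{k-1}-\tau_k)$, the theorem follows.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

From now on, constants may also depend on the law of $(\lambda,\cE,\Delta)$. Choose $\eta_*\le1/2$ with $\Lambda\eta_*^{1-\gamma}\le1/2$. Choose $S_*\ge1$, with $S_*\ge1/(p\gamma\Lambda)$ if $\gamma>0$. Put $S:=S_1(t)+S_W$.

\paragraph{Rescaling.}
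Condition on the problem instance. Each coordinate $v_i^\top(\theta_k-\theta_*)$ is a Markov chain by itself, and correlations between coordinates do not affect the expected loss. Fix one coordinate, with parameters $(\lambda,\cE,\Delta)$, and a reference LR $\eta$. Put
\[
\Theta:=\eta\cE/2,\qquad x_k:=\lambda^{1/2}\Theta^{-1/p}\,v_i^\top(\theta_k-\theta_*).
\]
The loss of this coordinate is $\Theta V(x_k)$, and $x_k$ follows \eqref{eq:chain} with
\begin{equation}\label{eq:scale}
h=\omega\eta^{1-\gamma},\qquad\tau_k=\eta_k/\eta,\qquad s_k=\omega\,\eta^{-\gamma}S_k(t).
\end{equation}
If $\gamma>0$, Assumption~\ref{asp} forces $\cE,J>0$. If $\gamma=0$, the case $\cE=0$ follows by letting $\cE\downarrow0$ in the coordinatewise bounds below, since \eqref{eq:scale} does not involve $\cE$.

For an LR level $\ell$, let $\mathsf R_k(\ell):=R_k(\ell/\eta)$. This quantity has a meaning in the original units. Start the monotone chain at step $k-1$ from the density proportional to $\exp(-2\cdot\text{loss}/(\ell\cE))$. By \eqref{eq:R}, $\mathsf R_k(\ell)$ is $2p/\cE$ times the $\ell$-derivative of its expected loss at step $t$. So $\mathsf R_k(\ell)$ does not depend on the reference $\eta$, and it depends on the schedule only through $\eta_k,\dots,\eta_t$. We define
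\begin{equation}\label{eq:weights}
\overline{\mathsf R}_k(\ell):=\frac{\E[\cE\,\mathsf R_k(\ell)]}{\E[\cE]},\qquad
\widehat G_{k,t}:=\frac1{\eta_{k-1}-\eta_k}\int_{\eta_k}^{\eta_{k-1}}\big(1-\overline{\mathsf R}_k(\ell)\big)\dd\ell,
\end{equation}
with $\widehat G_{k,t}:=1-\overline{\mathsf R}_k(\eta_k)$ if $\eta_{k-1}=\eta_k$. These weights lie in $[0,1]$ by Lemma~\ref{lm:response}.

Fix $n>\beta$. By Fubini's theorem and Assumption~\ref{asp}, for every $X>0$,
\begin{equation}\label{eq:tail}
\E[\cE(1+\omega X)^{-n}]=\int_0^\infty\frac{nX\,\E[\cE\one{\omega\le u}]}{(1+uX)^{n+1}}\dd u\lesssim X^{-\beta}.
\end{equation}

\paragraph{Part (a).}
Take $\eta=\emax$. Apply Theorem~\ref{thm:one} to the whole run, including the warmup, and multiply by $\Theta$. If $W>0$, take the initial temperature to be that of the first warmup step. The rescaled initial point $x_{\rm in}$ and the total rescaled time $s=\omega\eta^{-\gamma}S$ satisfy
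\begin{equation}\label{eq:units}
\Theta|x_{\rm in}|^p=J,\qquad h|x_{\rm in}|^{p-2}=\eta\zeta,\qquad s|x_{\rm in}|^{p-2}=\zeta S .
\end{equation}

The temperature intervals of the warmup steps do not overlap, and $\tau^{1/p-1}$ is integrable on $(0,1]$. By Lemma~\ref{lm:response}, dropping $R_k$ from these steps costs $O(\Theta(1+\omega\eta^{-\gamma}S_1)^{-n})$. What remains of the warmup terms telescopes, and the main term becomes
\[
\frac Jp\,\phi(\zeta S)+\frac{\cE}{2p}\Big(\eta_0-\sum_{k=1}^t\int_{\eta_k}^{\eta_{k-1}}\big(1-\mathsf R_k(\ell)\big)\dd\ell\Big).
\]
Take expectations and sum over the $d$ coordinates. Since $B=d\,\E[\cE]/(2p)$, the second summand gives $L_0-B\sum_k(\eta_{k-1}-\eta_k)\widehat G_{k,t}$. The first gives
\[
\frac{dD\alpha}p\,S^{-\alpha}\int_0^{\Lambda S}u^{\alpha-1}\phi(u)\dd u .
\]
This equals $AS^{-\alpha}$ if $\gamma>0$, and $AS^{-\alpha}+O(e^{-\Lambda S})$ if $\gamma=0$.

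It remains to average the errors. We have $\E[\Theta h]\lesssim\eta^{2-\gamma}$, and \eqref{eq:tail} gives $\E[\Theta(1+\omega\eta^{-\gamma}S_1)^{-n}]\lesssim\eta S_1^{-\beta}$. If $\gamma=0$, then $\E[\Theta\cI]=\eta\,\E[J\zeta e^{-\zeta S}]\lesssim\eta S^{-\alpha-1}$.

If $\gamma>0$, then \eqref{eq:units} gives $z=p\gamma\zeta S$ and
\[
\Theta\cI\le\one{z\le8}\Big(\eta\zeta J+\min\Big\{\eta\cE+J,\ \frac{\eta\cE+\eta^2\zeta^2J}{|1-z|}\Big\}\Big).
\]
By Assumption~\ref{asp}, the $J$-weighted law of $z$ has density $\lesssim S^{-\alpha}z^{\alpha-1}$, and the $\cE$-weighted law has density $\lesssim S^{-\beta'}z^{\beta'-1}$. Also $\zeta\lesssim1/S$ when $z\le8$. Use the first entry of the minimum where $|1-z|<\eta^2$, and the second elsewhere. This gives
\[
\E[\Theta\cI]\lesssim\eta S^{-\alpha-1}+\eta^2+\log(1/\eta)\big(\eta S^{-\beta'}+\eta^2S^{-\alpha-2}\big).
\]
Since $S\ge S_1\ge1$, every term is within the stated error.

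\paragraph{Part (b).}
Let the schedule be $K$-decaying, and let $\ell$ lie between $\eta_{k-1}$ and $\eta_k$. Then $\eta_j\le K\ell$ for all $j\ge k$. We may therefore compute $\mathsf R_k(\ell)$ from steps $k,\dots,t$ with the reference LR $\eta=\min\{K\ell,\emax\}$. With this choice, these steps have temperature at most $1$, we have $h\le1/2$ and $\ell/\eta\in[1/K,1]$, and by \eqref{eq:scale},
\[
s_k\asymp\omega X,\qquad X:=\ell^{-\gamma}S_k(t).
\]
Lemma~\ref{lm:response} gives
\[
\min\{\omega X,1\}\lesssim1-\mathsf R_k(\ell)\lesssim\omega X,\qquad 0\le\mathsf R_k(\ell)\lesssim(1+\omega X)^{-n}.
\]
In particular, $\mathsf R_k(\ell)\ge1/2$ when $\omega\le c/X$, for a constant $c>0$. Average with the weight $\cE$, using Assumption~\ref{asp}, \eqref{eq:tail} and $\min\{\omega X,1\}\ge\min\{\omega,1\}\min\{X,1\}$. Writing $\overline{\mathsf R}=\overline{\mathsf R}_k(\ell)$, we obtain
\[
1-\overline{\mathsf R}\asymp\min\{X,1\},\qquad\overline{\mathsf R}\asymp(1+X)^{-\beta}.
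\]
These imply $\overline{\mathsf R}^{\,-1/\beta}-1\asymp X$. For $X$ above a large constant, this follows from the second relation. Below that constant, $\overline{\mathsf R}$ is bounded away from zero, and it follows from the first. Hence there are constants $0<c_-\le c_+$ with
\[
G_{c_-}\big(\ell^{-\gamma}S_k(t)\big)\le1-\overline{\mathsf R}_k(\ell)\le G_{c_+}\big(\ell^{-\gamma}S_k(t)\big).
\]

Now average over $\ell$. On the interval between $\eta_{k-1}$ and $\eta_k$ we have $\ell\le K\eta_{k-1}$, and the mean of $\ell^{-\gamma}$ is at most $\eta_{k-1}^{-\gamma}/(1-\gamma)$. Since $G_C$ is increasing and concave,
\[
G_{c_-K^{-\gamma}}\big(\eta_{k-1}^{-\gamma}S_k(t)\big)\le\widehat G_{k,t}\le G_{c_+/(1-\gamma)}\big(\eta_{k-1}^{-\gamma}S_k(t)\big).
\]
Continuity of $G_C$ in $C$ gives the claim for $K$-decaying schedules. For $K$-regular schedules, $\eta_{k-1}/\eta_k\in[1/K,K]$, so replacing $\eta_{k-1}$ by $\eta_k$ changes each constant by a factor of at most $K^\gamma$.

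\paragraph{Part (c).}
For $\gamma=0$ we have $s_k=\lambda S_k(t)$ and $R_k=\prod_{j=k}^t(1-h_j)^2$, with $R_{t+1}:=1$. Let $a_k:=e^{-2s_k}-R_k\ge0$, so that $a_{t+1}=0$. Then
\[
a_k=e^{-2h_k}a_{k+1}+\big(e^{-2h_k}-(1-h_k)^2\big)R_{k+1}\le a_{k+1}+h_k^2e^{-2s_{k+1}}.
\]
Hence $\sum_k(a_k-a_{k+1})_+\lesssim h$. Since $\sum_k(a_k-a_{k+1})=a_1\ge0$, also $\sum_k|a_k-a_{k+1}|\lesssim h$. Summation by parts gives
\[
\Big|\sum_k(\eta_{k-1}-\eta_k)a_k\Big|=\Big|\sum_k(\eta_0-\eta_k)(a_k-a_{k+1})\Big|\lesssim\emax h\le\Lambda\emax^2 .
\]
Replacing $\mathsf R_k$ by $e^{-2\lambda S_k(t)}$ in \eqref{eq:weights} therefore changes $\widehat\cL(t)$ by $O(\emax^2)$, and it turns $\widehat G_{k,t}$ into $\widehat G(S_k(t))$. \qed

\section{Proofs of Theorem~\ref{thm:necessary} and Proposition~\ref{prop:sharp} (Section~\ref{sec:sharp})}\label{app:sharp}

\begin{proof}[Proof for Theorem~\ref{thm:necessary}]
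A step of length $a$ against the gradient shows that $0\le\cL(\theta)-a\|\nabla\cL(\theta)\|+Ha^{1+\sigma}$. Taking $a=\cL(\theta)^{1/(1+\sigma)}$ gives
\[
\|\nabla\cL\|\le(1+H)\,\cL^{\sigma/(1+\sigma)},
\]
which also holds at zeros of $\cL$. Thus $\cL^{1/(1+\sigma)}$ is Lipschitz. By the triangle inequality in $L^{1+\sigma}$, any random points $\theta,\theta'$ satisfy
\begin{equation}\label{eq:lip}
\big|\E[\cL(\theta)]^{1/(1+\sigma)}-\E[\cL(\theta')]^{1/(1+\sigma)}\big|\lesssim\|\theta-\theta'\|_{L^2}.
\end{equation}
For the schedules in \eqref{eq:obey} and $t\ge t_0$, we have $\E[\cL(\theta_t)]=O(\eta)$. Jensen's inequality then gives $\|\nabla\cL(\theta_t)\|_{L^2}\lesssim\eta^{\sigma/(1+\sigma)}$.

\emph{The bound on $\sigma$.} Fix $X>0$ and let $n:=\lceil X(\eta/2)^{\gamma-1}\rceil$. After step $t_0$, run $n$ steps with LR $\eta/2$. By \eqref{eq:obey}, the expected loss falls by at least $\frac12B\eta\,G_{C_-}(X)-o(\eta)$ from a value of order $\eta$. Apply \eqref{eq:lip}, and bound the displacement by its drift and noise parts:
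\[
\eta^{1/(1+\sigma)}\lesssim\|\theta_{t_0+n}-\theta_{t_0}\|_{L^2}\lesssim n\eta\cdot\eta^{\sigma/(1+\sigma)}+\sqrt n\,\eta\lesssim\eta^{\gamma+\sigma/(1+\sigma)}+\eta^{(1+\gamma)/2}.
\]
Letting $\eta\to0$, one of the two exponents on the right must be at most $1/(1+\sigma)$. Each of these conditions is equivalent to $\sigma\le(1-\gamma)/(1+\gamma)$.

\emph{The bound on $C_+/C_-$.} Let $\cL$ be convex and $\sigma=p-1$. Consider a second run $\theta'$ with the same noise and the same schedule, except that step $t_0+1$ uses LR $3\eta/4$. Put $m_j:=\E\|\theta_{t_0+j}-\theta_{t_0+j}'\|^2$. Then $m_1=O(\eta^2)$. Monotonicity of the gradient and Jensen's inequality give
\[
m_{j+1}\le m_j+\eta^2H^2m_j^\sigma .
\]
Since $2\sigma>1-\gamma$, we have $n\eta^{2+2\sigma}=o(\eta^2)$, and induction gives $m_n=O(\eta^2)$. By \eqref{eq:lip}, the two final expected losses differ by $O(\eta\cdot\eta^{\sigma/(1+\sigma)})=o(\eta)$.

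Apply the upper bound in \eqref{eq:obey} to the first run and the lower bound to the second. Dividing by $B\eta$ and letting $\eta\to0$ gives
\[
\tfrac12G_{C_-}(X)\le\tfrac14G_{C_+}\big((2/3)^\gamma X\big)+\tfrac14G_{C_+}(X).
\]
Divide by $X$ and let $X\to0$ to obtain $2C_-\le(1+(2/3)^\gamma)\,C_+$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:sharp}]
We use a fluctuation--dissipation identity of the kind in \citet{yaida}. Fix a coordinate with $\cE>0$ and rescale it as in \eqref{eq:scale}, so that $\tau_k=1$ and $h=\omega\eta^{1-\gamma}$. Squaring \eqref{eq:chain} gives
\[
\E[x_{k+1}^2]-\E[x_k^2]=-2h\,\E|x_k|^p+h^2\,\E|x_k|^{2p-2}+2h .
\]
By Lemmas~\ref{lm:couple} and~\ref{lm:moment} with $\epsilon=1/2$, $\limsup_k\E[x_k^2]$ is bounded by a constant depending only on $p$. Write $\langle f\rangle_t:=\frac1t\sum_{k<t}\E[f(x_k)]$. Summing the identity gives, as $t\to\infty$,
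\[
\langle|x|^p\rangle_t=1+\tfrac h2\langle|x|^{2p-2}\rangle_t+o(1).
\]
By Cauchy--Schwarz, $\langle|x|^{2p-2}\rangle_t\ge\langle|x|^p\rangle_t^2/\langle x^2\rangle_t$. Hence $\liminf_t\langle|x|^p\rangle_t\ge1+c'h$ for some $c'=c'(p)>0$.

Multiply by $\Theta/p$, sum over the coordinates, and apply Fatou's lemma to the random instance:
\[
\liminf_{t\to\infty}\frac1t\sum_{k<t}\E[\cL(\theta_k)]\ge L_0+\frac{c'd}{2p}\,\E[\cE\omega]\,\eta^{2-\gamma}.
\]
Since $\widehat\cL(t)\to L_0$ for a constant schedule, the proposition follows.
\end{proof}

\end{document}
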